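\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The possible tails of the busy period of subcritical polling systems in a finite random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider subcritical branching type polling systems whose regime is drawn for each cycle, in an iid manner, from a finite set. Let $\Phi$ be the busy period and $R(y)=-\ln\PP(\Phi>y)$. Assuming exponential moments and mild nondegeneracy conditions, we find all possible functions $R$ up to constant factors. They are $\ln y$, $y$, and the functions satisfying $K^{-1}t^{\delta}\le R(ty)/R(y)\le Kt^{1/3}$, $t\ge1$, for some $K,\delta>0$. Each of them occurs in a system with two regimes, Poisson input and exponential service. For the classical model with one critically loaded regime and all other regimes underloaded we also find the limit of $y^{-1/3}R(y)$.
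\end{abstract}

\section{Polling systems with finitely many regimes}

A server visits stations $1,\ldots,m$ in cyclic order and spends no time on switching. Before each cycle a \emph{regime} $a$ is drawn from a finite set with probability $p_a>0$, independently of the past. The work begins with one customer at a station $J$. We denote by $\Phi$ the time needed to empty the system.

\textbf{Branching property.} Each customer whom the server finds on arriving at station $i$ occupies it for a time $\phi_i$ and is replaced, by the end of the visit, with $\theta_{ij}$ customers at station $j$, $1\le j\le m$. Given the regimes, the vectors $(\theta_{i1},\ldots,\theta_{im};\phi_i)$ of different customers are independent, and their laws depend only on $i$ and the current regime.

We will use two examples. In both, served customers leave the system.

\begin{example}\label{Ex1}
All stations are gated, and service times are exponential with mean $1$. While the server works at station $i$ in regime $a$, customers arrive at station $j$ in a Poisson flow of rate $\varepsilon_{ij}(a)\ge0$. The regime is described by the matrix $\mathcal{E}_a=(\varepsilon_{ij}(a))$.
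\end{example}

\begin{example}\label{Ex2}
(The classical model.) Each of $m\ge2$ stations is either gated or exhaustive. The service time $\tau_j>0$ at station $j$ has mean $b_j$ and a finite exponential moment. Only the Poisson arrival rates $\varepsilon_j(a)$ depend on the regime, and they do not depend on the position of the server. The load of regime $a$ is $\rho(a)=\sum_j\varepsilon_j(a)b_j$.
\end{example}

Resing \cite{Res} connected polling systems with multitype branching processes. MacPhee, Menshikov, Petritis and Popov \cite{MMPP} gave moment criteria for exhaustive systems with randomly regenerated parameters. Vatutin \cite{Va}, developing the method of \cite{KKS}, proved that $\PP(\Phi>y)\sim Cy^{-\kappa}$ for subcritical branching type systems; see \cite{Va2} for nonzero switchover times. Besides moment conditions, he assumes positivity of products of the mean matrices and a Kesten type hypothesis, Condition T. He closes by asking for wider classes of matrices which satisfy this hypothesis.

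The present paper determines, for finitely many regimes, what the tail can be when both assumptions on the matrices are removed. Under Condition F of Section \ref{SecBP} we obtain the complete list of orders of
\[
R(y):=-\ln\PP(\Phi>y).
\]
The list has two gaps. A tail which is not exponentially small is at least $\exp(-Ky^{1/3})$. A tail which is smaller than every power is at most $\exp(-cy^{1/(m+2)})$. Both exponents are attained. Between the gaps a single regularity condition is the only restriction. For instance, $R(y)$ may have the order $y^{x}$ for any $x\in(0,1/3]$, or $y^{1/3}/\ln\ln y$. It cannot have the order $\sqrt y$, $y^{1/3}\ln\ln y$ or $\ln^2y$.

The closest probabilistic results known to us concern one-dimensional random walk in a random environment with positive and zero drifts, which corresponds to a single-type branching process with geometric offspring. There the exponent $1/3$ was found by Dembo, Peres and Zeitouni \cite{DPZ}, and the constant by Pisztora, Povel and Zeitouni \cite{PPZ}. We use their idea of balancing the cost of a long critical stretch of the environment against the cost of a deviation inside it.

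With several types a new quantity enters: the maximal growth of products of matrices with joint spectral radius $1$. For nonnegative integer matrices this growth is an integer power \cite{JPB}. For real matrices, noninteger and irregular rates were found in \cite{PJ,Mo,VM}, and every power is realized in \cite{CS}. Our application needs nonnegative matrices and rates other than powers, so we give a separate construction.

Section \ref{SecBP} describes the branching processes, and Section \ref{SecMain} states the main results. Section \ref{SecAux} deals with products of matrices. Sections \ref{SecZ} and \ref{SecPhi} contain estimates for the population and for the final product. They are combined in Section \ref{SecProof}. In Section \ref{SecPoll} we return to the two examples.

\section{Branching processes in random environment with final product}\label{SecBP}

We consider a multitype branching process in random environment (MBPRE) with iid regimes $a_0,a_1,\ldots$. In regime $a$ a particle of type $i\in\{1,\ldots,m\}$ produces a row of children $\xi_i=(\xi_{i1},\ldots,\xi_{im})$ and an amount $\varphi_i$ of final product, with joint law $\PP_a$. Given the regimes, particles reproduce independently. Let $\Z(n)$ be the $n$-th generation, with $\Z(0)=\ee_J$. Let $\Phi(n)$ be the product of generations $0,\ldots,n-1$, and $\Phi=\lim\Phi(n)$. Put
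\[
A_a=(\EE_a\xi_{ij})_{i,j=1}^m,\qquad \CC_a=(\EE_a\varphi_1,\ldots,\EE_a\varphi_m)'.
\]

In a polling system with the branching property, the queue lengths at the beginnings of cycles and the elapsed time form such a process (\cite{Res}; \cite{Va}, Section 8). We call it the \emph{associated} process. The children of a customer are those of its successors who are present at the beginning of the next cycle. Its product is the time spent on it and its successors in the current cycle. Thus $\Phi$ is the busy period and, with $h_{ij}=\EE_a\theta_{ij}$,
\begin{equation}\label{mean}
A_a(i,j)=h_{ij}I\{j\le i\}+\sum_{k>i}h_{ik}A_a(k,j).
\end{equation}

The norm $\|\cdot\|$ of a vector or matrix is the sum of the absolute values of its entries. The unit matrix is $E$, and $\one$ is a column of ones. For a word $w=a_0\ldots a_{n-1}$ of length $|w|=n$ we put $A_w=A_{a_0}\cdots A_{a_{n-1}}$. We write $w|k$ for its prefix of length $k$, and $\PP_w$ for the law given that the environment begins with $w$. Let $\Pi_n$ be the product of the first $n$ random mean matrices, and
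\[
\alpha=\lim_{n\to\infty}\frac1n\EE\ln\|\Pi_n\|,\qquad
\varrho=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n},\qquad
g(x)=\max_{|w|\le x}\|A_w\|.
\]
These are the Lyapunov exponent, the joint spectral radius and the \emph{growth function}. By submultiplicativity, $\max_{|w|=n}\|A_w\|\ge\varrho^n$. The empty word is allowed, so $g\ge1$.

Draw an edge $i\to j$ if $A_a(i,j)>0$ for some $a$. Types not accessible from $J$ never appear, and \emph{we discard them} before computing $\alpha$, $\varrho$ and $g$.

\medskip
\textbf{Condition F.} The set of regimes is finite, $-\infty\le\alpha<0$ and $\varrho>0$. There is $t>0$ such that, for all $a$ and $i$,
\[
\EE_ae^{t(\|\xi_i\|+\varphi_i)}<\infty,\qquad \PP_a(\varphi_i>0)=1,\qquad \PP_a(\xi_i=\mathbf{0})>0.
\]

The inequality $\varrho>0$ only says that the number of generations is not bounded by a constant. The three displayed requirements hold in Example \ref{Ex1}. They hold in Example \ref{Ex2} if $\varepsilon_j(a)b_j<1$ at the exhaustive stations.

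\section{Tail theorems for the final product}\label{SecMain}

We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants for all large values of the argument. The letters $c,K$ denote positive constants which may change from line to line.

The exponent in \cite{Va} is $\kappa=\inf\{x>0:s(x)>1\}$, where $s(x)=\lim(\EE\|\Pi_n\|^x)^{1/n}$. Since $\varrho^x\min_ap_a\le s(x)\le\varrho^x$, it is finite exactly when $\varrho>1$. Our main concern is the boundary $\varrho=1$.

\begin{theorem}\label{Torder}
Let Condition F hold. If $\varrho>1$, then $R(y)\asymp\ln y$. If $\varrho<1$, then $R(y)\asymp y$. If $\varrho=1$, then
\[
R(y)\asymp N(y):=\min\{n\ge1:\ n^3g(n)\ge y\}.
\]
\end{theorem}

\begin{definition}
Let $0<\delta\le1/3$. A positive function $f$ belongs to $\mathcal{H}_\delta$ if, for some $K$ and $y_0>0$,
\[
K^{-1}t^{\delta}\le\frac{f(ty)}{f(y)}\le Kt^{1/3},\qquad t\ge1,\ y\ge y_0.
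\]
\end{definition}

A \emph{class} is a strongly connected component of the graph of types. When $\varrho=1$, we call a class and its types \emph{critical} if the restrictions of the $A_a$ to this class have joint spectral radius $1$.

The next theorem is our main result.

\begin{theorem}\label{Tmain}
1) Under Condition F, either $R(y)\asymp\ln y$, or $R(y)\asymp y$, or $\varrho=1$ and $R\in\mathcal{H}_{1/(r+2)}$, where $r\in\{1,\ldots,m\}$ is the number of critical classes. In the last case, for large $y$,
\begin{equation}\label{gaps}
\exp(-Ky^{1/3})\le\PP(\Phi>y)\le\exp(-cy^{1/(r+2)}).
\end{equation}

2) Conversely, let $f(y)=\ln y$, or $f(y)=y$, or $f\in\mathcal{H}_\delta$. Then $R\asymp f$ for some polling system of Example \ref{Ex1} with two equiprobable regimes whose associated process satisfies Condition F. For $f\in\mathcal{H}_\delta$, at most $420/\delta$ stations are needed.
\end{theorem}

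By (\ref{gaps}), the function $y^\delta$ requires at least $1/\delta-2$ stations, so the number of stations in 2) has the right order. Under the positivity assumption of \cite{Va} there is only one class, and the list reduces to $\ln y$, $y^{1/3}$ and $y$.

When a single regime is responsible for $\varrho=1$, the constant can be found.

\begin{theorem}\label{Tconst}
Let Condition F hold. Suppose that there are a regime $*$ of probability $p$, a strictly positive column $\vv$, a row $\uu$ with $\uu\vv=1$, and $\gamma<1$ such that $A_*^n\to\vv\uu$ and $A_a\vv\le\gamma\vv$ for all $a\ne*$. Put $\mu=\uu\CC_*$ and $\sigma^2=\sum_iu_i\mathrm{Var}_*(\xi_i\vv)$. Then
\[
\lim_{y\to\infty}\frac{R(y)}{y^{1/3}}=C_0:=\frac32\left(\frac{\pi^2\ln^2p}{\mu\sigma^2}\right)^{1/3}.
\]
\end{theorem}

\section{Auxiliary results}\label{SecAux}

If $j$ is accessible from $i$, there is a word $w$ with $|w|<m$ and $A_w(i,j)\ge c$. We call it a \emph{link} from $i$ to $j$.

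For a set $D$ of types, $A^D_w$ denotes the product of the matrices restricted to $D$. If $D$ is a class, this is a diagonal block of $A_w$. The joint spectral radius of a block triangular family is the largest of those of its diagonal blocks (\cite{Ju}, Proposition 1.5). Hence, if $\varrho=1$, then $r\ge1$, and the set $D_0$ of noncritical types satisfies
\begin{equation}\label{decay}
\|A_w^{D_0}\|\le K\gamma_0^{|w|}\quad\text{for some }\gamma_0\in(0,1).
\end{equation}

Parts (a) and (b) of the next lemma are known in essence; compare \cite{Bui}, Corollary 1.

\begin{lemma}\label{Lmat}
Let $\varrho=1$ and $n\ge1$. The following hold with constants independent of $n$.

(a) $\|A_w^D\|\le K$ for every class $D$ and every word $w$.

(b) For each critical class $D$ there are $i\in D$ and a word $w$ of length $n$ such that $\|\ee_iA^D_{w|k}\|\ge c$ for all $k\le n$.

(c) There are critical types $i,j$ and a word $w$ with $|w|\le n$ such that $A_w(i,j)\ge cg(n)$.

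(d) $g(tx)\le Kt^{r-1}g(x)$ for all $t,x\ge1$.
\end{lemma}

\textbf{Proof.} (a) We have $A_w(i,i)\le1$, since otherwise the powers of $A_w$ would give $\varrho>1$. For $i,j\in D$, append to $w$ a link from $j$ to $i$. This gives $cA_w(i,j)\le1$.

(b) Some word of length $n$ has $\|A^D_w\|\ge1$, so $\|\ee_iA_w^D\|\ge1/m$ for some $i$. By (a), $\|\ee_iA^D_w\|\le K\|\ee_iA^D_{w|k}\|$.

(c) Let $g_*\ge1$ be the largest of the entries in question. For $|w|\le n$ regard $\|A_w\|$ as a sum over paths. Paths avoiding the critical types contribute at most $K$. By (\ref{decay}), paths whose first and last critical vertices occur at times $k$ and $|w|-l$ contribute at most $K\gamma_0^{k+l}g_*$. Summation gives $g(n)\le Kg_*$.

(d) First let $t$ be an integer and $1\le|w|\le tn$. Cut $w$ into $t'\le t$ nonempty pieces of length at most $n$. Group the paths according to the classes they occupy at the ends of the pieces. A group is specified by distinct classes $D_1,\ldots,D_q$, $q\le m$, in the order of their appearance, and by the numbers $l_k\ge0$ of pieces spent wholly in $D_k$. Here $\sum l_k=t'-q+1$.

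The contribution of a group is at most the product of the norms of the corresponding blocks. The whole stay in $D_k$ gives a factor $K$ by (a), and $K\gamma_0^{l_k}$ if $D_k$ is noncritical. The piece $w_k$ leading from $D_k$ to $D_{k+1}$ gives at most $m^2A_{w_k}(i_k,j_k)$ for some $i_k\in D_k$, $j_k\in D_{k+1}$. Joining these pieces by links from $j_k$ to $i_{k+1}$, we get
\[
\prod_{k<q}A_{w_k}(i_k,j_k)\le Kg(m(n+m)).
\]
Now sum over the $l_k$. Noncritical classes give convergent series. If critical classes are present, one of their $l_k$ is determined by all the other numbers, and each of the remaining ones takes at most $t+1$ values. Thus
\[
g(tn)\le Kt^{r-1}g(m(n+m)).
\]
For $x\ge2m^2$ take $n=\lfloor x/(2m)\rfloor$. Then $m(n+m)\le x\le4mn$, and (d) follows on replacing $t$ by $\lceil4mt\rceil$. Smaller $x$ only affect the constant. The lemma is proved.

\medskip
We now construct nonnegative matrices with a prescribed growth function. Three devices are borrowed from the theory of automata. These are storing a sequence in the digits of a real number \cite{Ra}, embedding real matrices in stochastic ones \cite{Tu}, and restarting by a matrix of rank one \cite{BT}.

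In our construction four types form a source, which feeds a store through a leaking intermediate type. A round of length $k$ delivers the fraction $32^{-k}$ of the source to the store, and the source also suffers a loss. The stored digits determine the smallest possible ratio of loss to delivery for each $k$.

\begin{lemma}\label{Lsix}
Let $G$ be nondecreasing on $[1,\infty)$, with $G(1)=1$ and $G(128x)\le2G(x)$. There are nonnegative $6\times6$ matrices $M_0,M_1,M_2$ with $M_0(6,6)=1$ whose growth function satisfies $g_1\asymp G$.
\end{lemma}

\textbf{Proof.} \emph{The digits.} Define $\omega_1,\omega_2,\ldots\in\{0,1\}$ recursively. For $k\ge0$ put
\[
j_k=\omega_1+\cdots+\omega_k,\qquad n_k=(k+1)32^k2^{j_k},\qquad \nu_k=G(n_k)2^{-j_k},
\]
and let $\omega_{k+1}=1$ if and only if $\nu_k>1$. Since $n_k<n_{k+1}\le128n_k$, the ratio $\nu_{k+1}/\nu_k$ lies in $[1/2,1]$ when $\nu_k>1$, and in $[1,2]$ otherwise. As $\nu_0=1$, all $\nu_k$ lie in $[1/2,2]$. By monotonicity it is therefore enough to achieve
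\begin{equation}\label{goal}
g_1(n_k)\asymp2^{j_k}.
\end{equation}

Let $\vartheta=\sum_{l\ge1}\omega_l4^{-l}\in[0,1/3]$. For a binary word $u=u_1\ldots u_k$ containing $j(u)$ ones set
\[
D(u)=4^k\vartheta-\sum_{l=1}^ku_l4^{k-l},\qquad \chi(u)=2^{-j(u)}\bigl(1+9D(u)^2\bigr).
\]
If $u=\omega_1\ldots\omega_k$, then $0\le D(u)\le1/3$. If $u$ first differs from $\omega$ at position $i$, then $|D(u)|\ge\frac23\,4^{k-i}$. In that case $9D(u)^2\ge2^{k-i+1}$, while $j(u)\le j_k+k-i+1$. Consequently,
\begin{equation}\label{chi}
\chi(u)\ge2^{-j_k}\ \text{ whenever }|u|\le k,\qquad \chi(\omega_1\ldots\omega_k)\le2\cdot2^{-j_k}.
\end{equation}

\emph{The matrices.} Since $D(ua)=4D(u)-a$, the row $2^{-j(u)}(1,D(u),D(u)^2)$ equals $(1,\vartheta,\vartheta^2)T_u$, where
\[
T_a=2^{-a}\begin{pmatrix}1&-a&a^2\\0&4&-8a\\0&0&16\end{pmatrix},\qquad a=0,1.
\]
Let $O$ be an orthogonal $4\times4$ matrix with entries $\pm1/2$ and first row $\one'/2$. With $b=1/32$ put
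\[
P_a=O'\begin{pmatrix}1&0\\0&bT_a\end{pmatrix}O,\quad
\mathbf{p}=(1,b,b\vartheta,b\vartheta^2)O,\quad
\mathbf{q}=O'(1,-b,0,-9b)'.
\]
Since $\|T_a\|\le21$, the entries of $P_a$ are at least $(1-21b)/4>0$. Also $P_a\one=\one$, and the vectors $\mathbf{p},\mathbf{q}$ are positive. By construction,
\[
\mathbf{p}P_u\mathbf{q}=1-\epsilon(u),\qquad \epsilon(u):=b^{|u|+2}\chi(u),
\]
so $0<\epsilon(u)<1$. Define, with blocks of sizes $4,1,1$,
\[
M_a=\begin{pmatrix}P_a&0&0\\0&b&0\\0&0&1\end{pmatrix}\ (a=0,1),\qquad
M_2=\begin{pmatrix}\mathbf{q}\mathbf{p}&\mathbf{q}&0\\0&0&1\\0&0&1\end{pmatrix}.
\]

\emph{The growth.} Let $w=u^12u^22\ldots u^q2$, where the $u^l$ are binary words, possibly empty. Induction on $q$ gives $(\mathbf{p},1,0)M_w=(x_q\mathbf{p},x_q,S(w))$, where
\[
x_l=\prod_{i\le l}(1-\epsilon(u^i)),\qquad S(w)=\sum_{l=1}^qx_{l-1}b^{|u^l|}.
\]
Suppose that $|w|\le n_k$. If $|u^l|\le k$, then $b^{|u^l|}\le b^{-2}2^{j_k}\epsilon(u^l)$ by (\ref{chi}). Moreover, $\sum_lx_{l-1}\epsilon(u^l)=1-x_q\le1$. At most $n_k/(k+1)$ of the $u^l$ are longer than $k$. Hence
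\[
S(w)\le b^{-2}2^{j_k}+b^kn_k/(k+1)=(b^{-2}+1)2^{j_k}.
\]
Products of $M_0$ and $M_1$ have row sums at most $1$. Each row of $M_2$ is either a multiple of $(\mathbf{p},1,0)$ or equal to $\ee_6$, which all three matrices fix. Splitting an arbitrary word after its first and last letters $2$, we obtain $g_1(n_k)\le K2^{j_k}$.

For the lower bound take $q=32^k2^{j_k}$ and all $u^l=\omega_1\ldots\omega_k$. Then $|w|=n_k$ and, by (\ref{chi}), $x_l\ge1-2b^2\ge1/2$. So $S(w)\ge2^{j_k}/2$, which gives (\ref{goal}). The lemma is proved.

\begin{lemma}\label{Lpair}
For $G$ as above and an integer $d\ge1$ there are two nonnegative nilpotent matrices $B_0,B_1$ of order $30d$ with joint spectral radius $1$ and growth function $\asymp G^d$.
\end{lemma}

\textbf{Proof.} Let $U_d$ be the $d\times d$ matrix with ones just above the diagonal and zeros elsewhere. Put $\tilde M_a=E\otimes M_a$ for $a=0,1,2$, with $E$ of order $d$, and $\tilde M_3=U_d\otimes\one\one'$. If $w=w_13w_23\ldots3w_q$ and the $w_l$ do not contain the letter $3$, then
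\[
\|\tilde M_w\|=(d-q+1)^+\prod_{l=1}^q\|M_{w_l}\|.
\]
So the growth function $g_2$ of this family satisfies $g_2(n)\le dg_1(n)^d$ and $g_2(dn+d)\ge g_1(n)^d$. Thus $g_2\asymp G^d$.

We pass to a pair by a variant of a standard coding (see \cite{VM}, Section 4). Use $5\times5$ block matrices with blocks indexed by $0,\ldots,4$. Let $B_0=U_5\otimes E$. Let $B_1$ have $\tilde M_{k-1}$ in position $(k,0)$, $1\le k\le4$, and zeros elsewhere. Then $B_0^5=B_1^2=0$.

In a product of $n$ factors each block row contains at most one nonzero block, and this block is a product of at most $n$ matrices $\tilde M_a$. On the other hand, $B_0^{a+1}B_1$ has $\tilde M_a$ in position $(0,0)$. So the growth function $g_3$ of the pair satisfies $g_3(n)\le5g_2(n)$ and $g_3(5n)\ge g_2(n)$. Finally, $g_3$ is polynomially bounded and $B_0B_1$ has a diagonal entry $1$, so the joint spectral radius is $1$. The lemma is proved.

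\medskip
These two lemmas are incompatible with Theorem 3 in the arXiv version of \cite{Bui}, which asserts that the growth is an integer power for every finite nonnegative family with $\varrho=1$. The proof of the lower bound there adds contributions attained on different words. It would give linear growth for the pair $\{E,U_2\}$, whose products are bounded.

\section{The size of the population}\label{SecZ}

In Sections \ref{SecZ}--\ref{SecProof} we assume Condition F.

\begin{lemma}\label{Lext}
There is $x\in(0,1]$ such that $\PP(\Z(n)\ne\mathbf{0})\le\EE\|\Pi_n\|^x\le Ke^{-cn}$.
\end{lemma}

\textbf{Proof.} Choose $l$ with $\EE\ln\|\Pi_l\|<0$. Since $\|\Pi_l\|$ takes finitely many values, $\EE\|\Pi_l\|^x<1$ for small $x>0$. Submultiplicativity gives the second inequality. The first follows from $\PP_w(\Z(n)\ne\mathbf{0})\le\min(1,\|A_w\|)\le\|A_w\|^x$ for $|w|=n$. The lemma is proved.

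\medskip
The next lemma supplies a factor $n^2$ which the mean matrices do not show.

\begin{lemma}\label{Lsquare}
Let $\varrho=1$ and let $D$ be a critical class. For each $n\ge1$ there are $l\in D$ and $n'\le n+m$ such that
\[
\PP(Z_l(n')\ge cn^2)\ge e^{-Kn}.
\]
\end{lemma}

\textbf{Proof.} Take $i$ and $w=a_0\ldots a_{n-1}$ from Lemma \ref{Lmat}(b). With probability at least $e^{-Kn}$, a particle of type $i$ is present at a fixed time less than $m$ and the next $n$ regimes form $w$. Restart the process from this particle and keep only children with types in $D$. In this proof $\Z(k)$ denotes the restricted process. Since there are at most $m$ types, it suffices to show that $\PP_w(\|\Z(n)\|\ge cn^2)\ge e^{-Kn}$.

Every particle is childless with probability at least $q_0>0$. Put
\[
k_0=3/q_0,\qquad \beta_k=(1+k/k_0)^2,\qquad \eta_k=\frac{\beta_{k+1}}{\beta_k}-1\le\frac3{k+k_0}\le q_0.
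\]
Define a law $\QQ$ of the family tree up to generation $n$ as follows. In generation $k$ multiply the probability of each nonzero offspring vector by $1+\eta_k$, and take the excess from the probability of $\mathbf{0}$. The mean matrices become $(1+\eta_k)A^D_{a_k}$. By Lemma \ref{Lmat}(a),
\[
\EE_{\QQ}\|\Z(k)\|\le K\beta_k.
\]
The density of the new offspring law with respect to the old one differs from $1$ by at most $\eta_k/q_0$. Its relative entropy is therefore at most $(\eta_k/q_0)^2$. By the chain rule, the relative entropy of $\QQ$ satisfies
\begin{equation}\label{entropy}
H(\QQ\,|\,\PP_w)\le K\sum_{k<n}\beta_k\eta_k^2\le Kn.
\end{equation}

The columns $\vv_k=A^D_{a_k}\cdots A^D_{a_{n-1}}\one$ are uniformly bounded. The sequence $W_k=\Z(k)\vv_k/\beta_k$ is a $\QQ$-martingale with $c\le W_0\le K$. The second moments of the offspring have at most doubled, so
\[
\EE_{\QQ}(W_{k+1}-W_k)^2\le K\beta_{k+1}^{-2}\EE_{\QQ}\|\Z(k)\|\le K/\beta_k.
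\]
Hence $\EE_{\QQ}W_n^2\le K$. By the Paley--Zygmund inequality, the event $B=\{\|\Z(n)\|\ge W_0\beta_n/2\}$ has $\QQ(B)\ge c$. The entropy inequality
\[
-\QQ(B)\ln\PP_w(B)\le H(\QQ\,|\,\PP_w)+\ln2
\]
and (\ref{entropy}) give $\PP_w(B)\ge e^{-Kn}$. The lemma is proved.

\section{Estimates for the final product}\label{SecPhi}

\begin{lemma}\label{Lmean}
For every $\zz\ne\mathbf{0}$ and every word $w$ of length $n\ge1$,
\[
\PP\Bigl(\Phi>c\sum_{k<n}\|\zz A_{w|k}\|\ \Big|\ \Z(0)=\zz\Bigr)\ge e^{-Kn}.
\]
\end{lemma}

\textbf{Proof.} We have $\EE_w\Phi(n)\ge2c\sum_{k<n}\|\zz A_{w|k}\|\ge2c\|\zz\|$. Minkowski's inequality, applied generation by generation, gives $\EE_w\Phi(n)^2\le K^n\|\zz\|^2$. Apply the Paley--Zygmund inequality and multiply by the probability of $w$, which is at least $(\min_ap_a)^n$. The lemma is proved.

\medskip
Fix a word $w=a_0\ldots a_{n-1}$ and $\lambda>0$. Consider the product made in generations $k,\ldots,n-1$ by a particle of type $i$ in generation $k$ and its descendants. Let $\psi_k(i)$ be the logarithm of its moment generating function at $\lambda$ under $\PP_w$. The columns $\psi_k$ satisfy
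\[
\psi_n=\mathbf{0},\qquad \psi_k=L_{a_k}(\psi_{k+1}),\qquad
L_a(\psi)(i):=\ln\EE_a\exp(\xi_i\psi+\lambda\varphi_i).
\]
The maps $L_a$ are monotone, and they are analytic in $(\psi,\lambda)$ near zero.

\begin{lemma}\label{Lexp}
If $\varrho=1$ and $\lambda=c/(n^2g(n))$ with $c$ small, then $\EE_we^{\lambda\Phi(n)}\le K$ for all $n\ge1$ and all words of length $n$. If $\varrho<1$, the same holds with $\lambda=c$.
\end{lemma}

\textbf{Proof.} We first show that there are $t_0,K_1>0$ such that
\begin{equation}\label{linear}
L_a(\psi)\le(1+K_1t)(A_a\psi+\lambda\CC_a)\quad\text{if }\psi\ge\mathbf{0},\ t:=\|\psi\|+\lambda\le t_0.
\end{equation}
Put $Y=\xi_i\psi+\lambda\varphi_i$ and $V=\|\xi_i\|+\varphi_i$. Then $0\le Y\le tV$, so $e^Y\le1+Y+tYVe^{t_0V}$. For small $t_0$ the expectation $\EE_a[\xi_{ij}Ve^{t_0V}]$ is finite, and it vanishes when $\EE_a\xi_{ij}$ does. There are finitely many triples $(a,i,j)$, so it is at most $K_1\EE_a\xi_{ij}$. The same holds with $\varphi_i$ in place of $\xi_{ij}$. Now $\ln(1+x)\le x$ gives (\ref{linear}).

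Let $\varrho=1$. Define $\xx_n=\mathbf{0}$ and $\xx_k=\CC_{a_k}+A_{a_k}\xx_{k+1}$, so that $\|\xx_k\|\le Kng(n)$. We claim that
\[
\psi_k\le(1+1/n)^{n-k}\lambda\xx_k.
\]
Indeed, for small $c$ this bound for $\psi_{k+1}$ implies $\|\psi_{k+1}\|+\lambda\le\min(t_0,1/(K_1n))$. Then (\ref{linear}) gives the bound for $\psi_k$. In particular $\|\psi_0\|\le t_0$.

If $\varrho<1$, take $\beta>1$ with $\beta\varrho<1$ and put $\xx_k=\beta(\CC_{a_k}+A_{a_k}\xx_{k+1})$ instead. These vectors are bounded uniformly in $w$. For a small constant $\lambda$ the same induction gives $\psi_k\le\lambda\xx_k$. The lemma is proved.

\section{Proofs of the tail estimates}\label{SecProof}

\textbf{Proof of Theorem \ref{Torder}.} Let $\varrho>1$. For the $x$ of Lemma \ref{Lext}, Jensen's inequality given the environment yields $\EE\Phi^x\le K\sum_n\EE\|\Pi_n\|^x<\infty$. So $R(y)\ge x\ln y-K$. Next choose $i$ and a word $w$ of length $n$ with $\|\ee_iA_w\|\ge\varrho^n/m$. Apply Lemma \ref{Lmean} to a link from $J$ to $i$ followed by $w$ and one more letter. This gives $R(c\varrho^n)\le Kn$.

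Let $\varrho<1$. Lemma \ref{Lexp} gives $R(y)\ge cy-K$. Since $\varrho>0$, the graph contains an infinite path from $J$. For each edge $i\to j$ there is a regime with $p_a\PP_a(\xi_{ij}\ge1,\varphi_i>c)\ge c$. Following one line of descent we get $\PP(\Phi>cn)\ge c^n$.

Let $\varrho=1$ and put $F(n)=n^3g(n)$. By Lemmas \ref{Lext} and \ref{Lexp},
\[
\PP(\Phi>F(n))\le\PP(\Z(n)\ne\mathbf{0})+\max_{|w|=n}\PP_w(\Phi(n)>F(n))\le Ke^{-cn}.
\]

For the lower bound we create $n^2$ particles, multiply their number by $g(n)$, and keep it at this level for $n$ generations. Take $i,j,w$ from Lemma \ref{Lmat}(c). By Lemma \ref{Lsquare}, with probability at least $e^{-Kn}$ there are, at a fixed time, at least $cn^2$ particles of a type $l$ in the class of $i$. Let $j',w'$ be given by Lemma \ref{Lmat}(b) for the class of $j$. Concatenate a link from $l$ to $i$, the word $w$, a link from $j$ to $j'$, and $w'$.

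The resulting word $\bar w$ has length at most $2n+2m$, and $\|\ee_lA_{\bar w|k}\|\ge cg(n)$ for at least $n$ values of $k<|\bar w|$. The Markov property and Lemma \ref{Lmean} give
\[
\PP(\Phi>c_1F(n))\ge e^{-Kn}.
\]
Choose an integer $k$ with $c_1k^3\ge1$. Then $F(n)\le c_1F(kn)$, so the two bounds give $R(F(n))\asymp n$. It remains to note that $F(N(y)-1)<y\le F(N(y))$ for large $y$. The theorem is proved.

\medskip
\textbf{Proof of Theorem \ref{Tmain}, part 1).} Let $\varrho=1$. By Lemma \ref{Lmat}(d), $F(n-1)\asymp F(n)$, and hence
\begin{equation}\label{inverse}
F(N(y))\asymp y.
\end{equation}
For $t\ge1$ put $s=N(ty)/N(y)\ge1$. Monotonicity of $g$ and Lemma \ref{Lmat}(d) give
\[
s^3\le F(N(ty))/F(N(y))\le Ks^{r+2}.
\]
By (\ref{inverse}) the middle term lies between $ct$ and $Kt$ for large $y$. So $N$, and with it $R$, belongs to $\mathcal{H}_{1/(r+2)}$. Fixing $y$ and letting $t$ grow gives (\ref{gaps}).

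\medskip
\textbf{Proof of Theorem \ref{Tconst}.} The assumptions imply $A_*\vv=\vv$, $\uu\ge\mathbf{0}$, $\varrho=1$, $p<1$ and $\mu,\sigma^2>0$. For $z>0$ let
\[
X(s)=X_z(s)=\frac{\sqrt{2\mu z}}{\sigma}\tan\bigl(s\sigma\sqrt{\mu z/2}\bigr).
\]
This function solves $dX/ds=\mu z+\sigma^2X^2/2$ on $(-T,T)$, where $z$ and $T$ are related by $z=z(T):=\pi^2/(2\mu\sigma^2T^2)$. Note that
\begin{equation}\label{minimum}
C_0=\min_{T>0}\{T|\ln p|+z(T)\}.
\end{equation}
By monotonicity it suffices to consider $y=n^3$. We take $\lambda=z/n^2$.

\emph{One generation.} The series $\Gamma=\sum_{k\ge0}(A_*^k-\vv\uu)$ converges, and $A_*\Gamma+E=\Gamma+\vv\uu$. Let $\mathbf{S}$ be the column with entries $\mathrm{Var}_*(\xi_i\vv)$, and put
\[
\Theta(s)=n^{-1}X(s)\vv+n^{-2}\Gamma\bigl(z\CC_*+X(s)^2\mathbf{S}/2\bigr).
\]
Taylor's formula gives, uniformly on compact subsets of $(-T,T)$,
\begin{align}
L_*(\Theta(s))&=\Theta(s)+n^{-2}\bigl(\mu z+\sigma^2X(s)^2/2\bigr)\vv+O(n^{-3}),\notag\\
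L_a(\Theta(s))&\le n^{-1}\gamma X(s)\vv+O(n^{-2}),\qquad a\ne*.\label{other}
\end{align}
Fix $\epsilon\in(0,1)$. For large $n$ we have $\Theta(-\epsilon)\le\mathbf{0}\le\Theta(\epsilon)$ and, on any given compact set,
\begin{equation}\label{step}
\Theta\Bigl(s+\frac{1-\epsilon}n\Bigr)\le L_*(\Theta(s))\le\Theta\Bigl(s+\frac{1+\epsilon}n\Bigr).
\end{equation}
Iterate (\ref{step}), let $n\to\infty$ and then $\epsilon\to0$. For the word consisting of $\lfloor tn\rfloor$ letters $*$ we obtain
\begin{equation}\label{riccati}
n\psi_0\to X_z(t)\vv,\qquad 0<z<z(t).
\end{equation}

\emph{Lower bound for the tail.} Let $t$ be the minimum point in (\ref{minimum}). Apply Lemma \ref{Lsquare} with $\lfloor\epsilon n\rfloor$ in place of $n$. For a small $\epsilon'\in(0,1/(\mu t))$, with probability at least $e^{-K\epsilon n}$ there are, at a fixed time, at least $\lfloor\epsilon'n^2/v_l\rfloor$ particles of some type $l$. Keep exactly this many. With probability at least $p^{tn}$ the next $\lfloor tn\rfloor$ regimes equal $*$.

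Given these events, let $\Sigma_n$ be the product made by these particles and their descendants in those generations. By (\ref{riccati}),
\[
n^{-1}\ln\EE\exp(z\Sigma_n/n^2)\to\Lambda(z):=\epsilon'X_z(t),\qquad 0<z<z(t).
\]
The function $\Lambda$ is smooth, $\Lambda'(0+)=\epsilon'\mu t<1$, and $\Lambda(z)\to\infty$ as $z\uparrow z(t)$. Choose $z$ with $\Lambda'(z)=1+\epsilon$. Under the law with density proportional to $\exp(z\Sigma_n/n^2)$, Chernoff's inequality gives $\Sigma_n/n^3\to1+\epsilon$ in probability. The normalizing constant is at least $1$, so $\PP(\Sigma_n>n^3)\ge\frac12e^{-(1+2\epsilon)zn}$ for large $n$. Hence
\[
\limsup_{n\to\infty}R(n^3)/n\le K\epsilon+t|\ln p|+(1+2\epsilon)z(t),
\]
and the right side tends to $C_0$ as $\epsilon\to0$.

\emph{Upper bound for the tail.} By Lemma \ref{Lext} there is an integer $K_2$ such that $\PP(\Z(K_2n)\ne\mathbf{0})\le e^{-C_0n}$ for large $n$. Let $t$ run over the multiples of $\epsilon$ in $(0,K_2+\epsilon]$. With each $t$ associate $T=2\epsilon+(1+\epsilon)t$ and $z=z(T)$.

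Choose $\eta\in(0,\epsilon/2)$ so that, for each of these finitely many $t$, we have $X(s')\ge\gamma X(s)+\eta$ whenever $s\in[\epsilon,T-\epsilon]$ and $s-2\eta\le s'\le s$. By (\ref{other}), for such $s,s'$ and large $n$,
\begin{equation}\label{down}
L_a(\Theta(s))\le\Theta(s'),\qquad a\ne*.
\end{equation}

For a word $w$ of length $K_2n$ put $d_{K_2n}=0$. Going backwards, let $d_k=d_{k+1}+1/n$ if $a_k=*$, and $d_k=(d_{k+1}-\eta)^+$ otherwise. Let $\ell(w)=\max_kd_k\le K_2$. If $\ell(w)\le t$, backward induction using (\ref{step}) and (\ref{down}) gives $\psi_k\le\Theta(\epsilon+(1+\epsilon)d_k)$. Thus $\psi_0=O(1/n)$, and
\[
\PP_w(\Phi(K_2n)>n^3)\le2e^{-z(T)n}.
\]

If $\ell(w)\ge x>0$, consider the subword between a maximum point of $d_k$ and the next zero of $d_k$. It contains at least $xn$ letters $*$ and at most $K_2/\eta$ other letters. Its ends and the positions of the other letters can be chosen in polynomially many ways. So $\PP(\ell\ge x)\le e^{o(n)}p^{xn}$. Splitting according to $\ell\in[t-\epsilon,t]$, we get
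\[
\PP(\Phi>n^3)\le e^{-C_0n}+\sum_t\exp\{-n[(t-\epsilon)|\ln p|+z(T)]+o(n)\}.
\]
Since $T-(t-\epsilon)\le(K_2+4)\epsilon$, formula (\ref{minimum}) shows that each square bracket is at least $C_0-(K_2+4)\epsilon|\ln p|$. Let $\epsilon\to0$. The theorem is proved.

\section{Polling systems with prescribed tails}\label{SecPoll}

In Example \ref{Ex1} we have $h_{ij}=\varepsilon_{ij}(a)$. By (\ref{mean}), $A_a=\mathcal{E}_a$ whenever $\mathcal{E}_a$ is lower triangular.

\medskip
\textbf{Proof of Theorem \ref{Tmain}, part 2).} By Theorem \ref{Torder}, one station with equiprobable arrival rates $2$ and $1/4$ gives $R(y)\asymp\ln y$. The rates $1/2$ and $1/4$ give $R(y)\asymp y$.

Let $f\in\mathcal{H}_\delta$. For $x\ge1$ let $Y(x)$ be the first of the points $2^ky_0$, $k\ge0$, at which $f\ge x$. Then $Y$ is nondecreasing and $x\le f(Y(x))\le Kx$. The definition of $\mathcal{H}_\delta$ gives
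\[
ct^3\le Y(tx)/Y(x)\le Kt^{1/\delta},\qquad t,x\ge1.
\]
Put $\beta=1/\delta-3\ge0$ and
\[
V(x)=\sup_{z\ge1}\ z^{-3}Y(z)\min\{1,(x/z)^\beta\}.
\]
Then $V(x)\asymp x^{-3}Y(x)$, the function $V$ is nondecreasing, and $V(tx)\le t^\beta V(x)$ for $t\ge1$. With $d=\lfloor7\beta\rfloor+1$, the function $G=(V/V(1))^{1/d}$ satisfies the assumptions of Lemma \ref{Lsix}. Take $B_0,B_1$ from Lemma \ref{Lpair}.

Consider $m=60d+1\le420/\delta$ stations, with $J=m$ and the arrival matrices $\mathcal{E}_0,\mathcal{E}_1$ below. The mean matrices follow from (\ref{mean}):
\begin{equation}\label{system}
\mathcal{E}_a=\begin{pmatrix}0&B_a&0\\E&0&0\\ \one'&\one'&0\end{pmatrix},\qquad
A_a=\begin{pmatrix}B_a&0&0\\E&0&0\\ \one'&\one'&0\end{pmatrix}.
\end{equation}
All types are accessible from $J$. After two steps every path stays among the first $30d$ types, so $\varrho=1$ and $g\asymp V$. The matrices $A_a$ are nilpotent, so $\alpha=-\infty$ and Condition F holds. Now $n^3g(n)\asymp Y(n)$, and (\ref{inverse}) gives $y\asymp Y(N(y))$. By Theorem \ref{Torder},
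\[
f(y)\asymp f(Y(N(y)))\asymp N(y)\asymp R(y).
\]
The theorem is proved.

\medskip
In the system (\ref{system}) either regime, used alone, empties the queues within seven cycles. The whole variety of tails thus comes from switching between them. Since $\varepsilon_{ii}=0$, the system is also exhaustive.

The exponent $1/(m+2)$ is attained for every $m$. In Example \ref{Ex1} take $J=m$, $\mathcal{E}_0=E+U_m'$ and $\mathcal{E}_1=\mathcal{E}_0/2$, with equal probabilities. Then $\alpha=-\frac12\ln2$, $\varrho=1$ and $g(n)\asymp n^{m-1}$, so $R(y)\asymp y^{1/(m+2)}$.

We turn to Example \ref{Ex2}.

\begin{corollary}\label{Cor}
In Example \ref{Ex2} suppose that one regime, of probability $p<1$, has load $1$ and positive arrival rates $\varepsilon_j$, and that all other regimes have load less than $1$. Put $\rho_j=\varepsilon_jb_j$ and
\[
\Delta=\sum_{j<k}\rho_j\rho_k+\sum_{j\ \mathrm{gated}}\rho_j^2.
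\]
Then, as $y\to\infty$,
\[
\ln\PP(\Phi>y)\sim-\frac32\left(\frac{\pi^2\Delta^2\ln^2p}{\sum_j\varepsilon_j\EE\tau_j^2}\right)^{1/3}y^{1/3}.
\]
\end{corollary}

\textbf{Proof.} Let $*$ be the regime of load $1$, and $\vv=(b_1,\ldots,b_m)'$. At a gated station $h_{ij}=b_i\varepsilon_j(a)$. At an exhaustive station $h_{ij}=b_i\varepsilon_j(a)I\{j\ne i\}/(1-\varepsilon_i(a)b_i)$. Backward induction in (\ref{mean}) gives $A_a\vv\le\rho(a)\vv$, with equality for $a=*$. So $\alpha<0$, $\varrho=1$, and Condition F holds. The matrix $A_*$ is diagonally similar to a stochastic matrix with positive first column. Hence $A_*^n\to\vv\uu$, where $\uu$ is the unique invariant row with $\uu\vv=1$. It vanishes on inaccessible types, so discarding them changes nothing.

Let $x_j=\varepsilon_j(\sum_{k>j}\rho_k+\rho_jI\{j\text{ is gated}\})$, and start a cycle in regime $*$ with mean queue vector $\xx$. By induction on $j$, the visit to station $j$ has mean length $\rho_j$ and contains $\varepsilon_j$ services on average. Therefore $\xx A_*=\xx$ and $\xx\CC_*=1$. Since $\xx\vv=\Delta$, we get $\uu=\xx/\Delta$ and $\mu=1/\Delta$.

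In this regime a service at station $i$ changes the product of the queue vector with $\vv$ by a centered variable of variance $b_i\sum_j\varepsilon_jb_j^2+\mathrm{Var}\,\tau_i$. Summing the variances of these martingale increments over the cycle, we obtain
\[
\Delta\sigma^2=\sum_i\varepsilon_i\Bigl(b_i\sum_j\varepsilon_jb_j^2+\mathrm{Var}\,\tau_i\Bigr)=\sum_j\varepsilon_j\EE\tau_j^2.
\]
It remains to apply Theorem \ref{Tconst}.

\medskip
With a single regime, the law of the busy period in the classical model does not depend on the disciplines. In Corollary \ref{Cor}, changing any station from exhaustive to gated makes the tail strictly lighter.

\medskip
\textbf{Concluding remarks.} The method of \cite{Va} compares $\Phi$ with its conditional mean $\Xi$ given the environment. This comparison does not extend to $\varrho=1$. The word used in the proof of Theorem \ref{Torder}, started with a link from $J$, gives $\PP(\Xi>cng(n))\ge e^{-Kn}$. Lemma \ref{Lext} gives $\PP(\Xi>Kng(n))\le Ke^{-cn}$. So at a cost exponential in $n$ the variable $\Xi$ reaches the level $ng(n)$, whereas $\Phi$ reaches $n^3g(n)$.

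There is also no effective test for the power case. It is undecidable whether a finite set of nonnegative rational matrices has $\varrho\le1$ (\cite{BT}; see also \cite{Ju}). Add the matrices $0$ and $E/2$ to such a set, and use its elements as the $B_a$ in (\ref{system}). Condition F then holds. By Theorem \ref{Torder} and (\ref{gaps}), all moments of $\Phi$ are finite exactly when $\varrho\le1$. Hence no algorithm decides this property for subcritical systems of Example \ref{Ex1} with rational parameters.

We have not treated infinite sets of regimes or the case $\alpha=0$. We do not know whether $y^{-1/3}R(y)$ converges for every process with Condition F, positive mean matrices and $\varrho=1$.

\begin{thebibliography}{99}

\bibitem{BT} V.D. Blondel and J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable. Systems Control Lett. 41 (2000), 135--140.

\bibitem{Bui} V. Bui, On the joint spectral radius of nonnegative matrices. arXiv:2104.13073.

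\bibitem{CS} M.J. Colbrook and G. Stepaniants, Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

\bibitem{DPZ} A. Dembo, Y. Peres and O. Zeitouni, Tail estimates for one-dimensional random walk in random environment. Comm. Math. Phys. 181 (1996), 667--683.

\bibitem{Ju} R. Jungers, The Joint Spectral Radius: Theory and Applications. Springer, 2009.

\bibitem{JPB} R. Jungers, V. Protasov and V.D. Blondel, Efficient algorithms for deciding the type of growth of products of integer matrices. arXiv:cs/0604047.

\bibitem{KKS} H. Kesten, M.V. Kozlov and F. Spitzer, A limit law for random walk in a random environment. Compositio Math. 30 (1975), 145--168.

\bibitem{MMPP} I. MacPhee, M. Menshikov, D. Petritis and S. Popov, Polling systems with parameter regeneration, the general case. Ann. Appl. Probab. 18 (2008), 2131--2155.

\bibitem{Mo} I.D. Morris, Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth. arXiv:2111.10225.

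\bibitem{PPZ} A. Pisztora, T. Povel and O. Zeitouni, Precise large deviation estimates for a one-dimensional random walk in a random environment. Probab. Theory Related Fields 113 (1999), 191--219.

\bibitem{PJ} V.Yu. Protasov and R.M. Jungers, Resonance and marginal instability of switching systems. arXiv:1411.0497.

\bibitem{Ra} M.O. Rabin, Probabilistic automata. Information and Control 6 (1963), 230--245.

\bibitem{Res} J.A.C. Resing, Polling systems and multitype branching processes. Queueing Systems 13 (1993), 409--426.

\bibitem{Tu} P. Turakainen, Generalized automata and stochastic languages. Proc. Amer. Math. Soc. 21 (1969), 303--309.

\bibitem{VM} J. Varney and I.D. Morris, On marginal growth rates of matrix products. arXiv:2209.00449.

\bibitem{Va} V.A. Vatutin, Polling systems and multitype branching processes in random environment counted by random characteristics. arXiv:0910.0943.

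\bibitem{Va2} V.A. Vatutin, Multitype branching processes with immigration in random environment and polling systems. arXiv:1004.4973.

\end{thebibliography}

\end{document}
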